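\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of the Regret Bound\\ for Coordinated Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Coordinated Online Learning (CoOL), an algorithm of Hirnschall,
Singla, Tschiatschek and Krause that couples $K$ online learners through
sporadic and approximate projections. We bound its regret after $T$ rounds with
one elementary lemma and one telescoping sum. The argument uses only convexity
and the Cauchy--Schwarz inequality. It improves the leading constants and
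removes the term charged for sporadic projections. The original theorem, as
printed, contains an erroneous additive constant: for large $K$ it is false at
every horizon $T\le 1.9K$. Our bound implies the printed inequality for all
$T\ge 9K/4$. For every $T$, it implies the corrected inequality and the original
no-regret corollary.
\end{abstract}

\section{Introduction}
A platform that pays users to try unfamiliar items has to learn a suitable
incentive for each pair of items. These learning problems are related, for
example through triangle inequalities. The CoOL algorithm of \citet{cool} runs
online gradient descent on each problem and shares information by projecting
all weight vectors jointly onto a convex set. Because this projection is costly,
it may be skipped or solved inexactly.

The main theorem of \citet{cool} bounds the regret for any schedule and accuracy
of the projections. Its proof rests on two propositions, seven lemmas and the
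theory of Bregman projections. It introduces the exact projections as an
auxiliary sequence, and splits the regret into four sums according to whether
the current and the previous round were projection rounds. We show that the
Bregman theory, the auxiliary sequence and the splitting can all be dropped.

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{A short proof:} We compare each iterate with a single point on the
segment joining it to the competitor. This handles exact, approximate and
skipped projections at once, without any first-order optimality condition. What
remains is to expand a square and sum, as in \citet{zinkevich}.
\item \textbf{A stronger bound:} The cost of sporadic projections disappears,
the leading gradient term is halved, and the cost of approximation decreases.
\item \textbf{A correction:} We show that the original inequality cannot hold as
printed for short horizons, locate the slip in its proof, and give a version
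that holds for every horizon.
\end{itemize}

\section{Preliminaries}
We use the model of \citet{cool}, whose conventions are spelled out in the
companion paper \citep{companion}. Their constants $\norm{S_{max}}$ and
$\norm{g_{max}}$ are written $D$ and $G$ here. A norm without a subscript is
Euclidean.

\textbf{Problems and structure.} Each problem $z\in[K]$ has a non-empty compact
convex set $S_z\subseteq\mathbb{R}^d$ of diameter at most $D$. A joint weight
vector $w\in S=S_1\times\dots\times S_K$ has blocks $w_z$. Relations between the
problems are described by a non-empty closed convex set $S^*\subseteq S$.

\textbf{Protocol.} In round $t$ the learner holds $w^t\in S$ and receives a
problem $z^t$. It pays $l^t(w^t_{z^t})$, where $l^t$ is convex, and observes a
subgradient $g^t$ of $l^t$ at $w^t_{z^t}$ with $\norm{g^t}\le G$. We write
$\tau^t_z$ for the number of occurrences of $z$ in rounds $1,\dots,t$, and
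$n_t=\tau^t_{z^t}$ for the count of the current problem.

\textbf{Objective.} For an arbitrary competitor $w^*\in S^*$, we wish to bound
\[
\Reg(T)=\sum_{t=1}^T\big(l^t(w^t_{z^t})-l^t(w^*_{z^t})\big).
\]

\section{Learning with Structural Information}
\textbf{The CoOL algorithm.} Distances in round $t$ are measured by the seminorm
\[
\norm{v}_t^2=\sum_{z=1}^K\sqrt{\tau^t_z}\,\norm{v_z}^2 ,
\]
which gives weight zero to problems that have not yet occurred. The inputs are a
starting point $w^1\in S$, a constant $\eta>0$, projection indicators
$\xi^t\in\{0,1\}$ and accuracies $\delta^t\ge0$. In round $t$, the algorithm
forms $\wt^{t+1}$ by subtracting $\eta g^t/\sqrt{n_t}$ from block $z^t$ of
$w^t$. It then proceeds as follows.
\begin{itemize}
\item If $\xi^t=1$, it takes any $w^{t+1}\in S^*$ that minimizes
$\norm{w-\wt^{t+1}}_t^2$ over $w\in S^*$ up to an additive error $\delta^t$.
\item If $\xi^t=0$, it obtains $w^{t+1}$ by replacing block $z^t$ of
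$\wt^{t+1}$ with its Euclidean projection onto $S_{z^t}$.
\end{itemize}

\textbf{One description of both updates.} The second update minimizes
$\norm{w-\wt^{t+1}}_t^2$ exactly over the product $S$, since it minimizes the
contribution of every block. Put $C^t=S^*$ if $\xi^t=1$ and $C^t=S$ otherwise.
In every round, the convex set $C^t$ contains both $w^{t+1}$ and $w^*$, and
\begin{equation}\label{eq:update}
\norm{w^{t+1}-\wt^{t+1}}_t^2\le\norm{v-\wt^{t+1}}_t^2+\xi^t\delta^t
\qquad\text{for all }v\in C^t.
\end{equation}

\section{Performance Guarantees and Analysis}
We state our bound first and then derive the guarantees of \citet{cool} from it.
Complete proofs are in the supplement.

\subsection{General Bounds}
The following holds for every run of the algorithm, so problems, losses,
indicators and accuracies may all be chosen adaptively.

\begin{theorem}\label{thm:main}
For every $T\ge1$ and $w^*\in S^*$, the CoOL algorithm satisfies
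\[
\Reg(T)\le\Big(\frac{D^2}{2\eta}+\eta G^2\Big)\sqrt{TK}
-\frac{\eta G^2}{2}\min\{T,K\}
+\frac{D}{\eta}\sum_{t=1}^T\xi^t\sqrt{\delta^t}\,(tK)^{1/4}.
\]
\end{theorem}

For comparison, Theorem~1 of \citet{cool} asserts that $\Reg(T)$ is at most
\begin{align}
&\frac{D^2}{2\eta}\sqrt{TK}+2\eta G^2\sqrt{TK}\tag{R1}\\
&+\sum_{t=1}^T(1-\xi^{t-1})\,\xi^t\,DG\tag{R2}\\
&+\frac1\eta\sum_{t=1}^T\xi^t
\Big(\delta^t+\sqrt{2\delta^t}\,(tK)^{1/4}D\Big)\tag{R3}\\
&+\frac{D^2}{2\eta}-2\eta G^2K.\tag{R4}
\end{align}
Either value of $\xi^0\in\{0,1\}$ may be used below.

\begin{corollary}\label{cor:original}
The bound \textup{(R1)--(R4)} holds as printed whenever $T\ge9K/4$. For every
$T\ge1$, it holds with the summand $-2\eta G^2K$ replaced by
$-\frac32\eta G^2\min\{T,K\}$. In both statements, \textup{(R2)} may be omitted.
\end{corollary}

Section~\ref{sec:short} shows that some change is unavoidable for short
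horizons.

\subsection{Sporadic/Approximate Projection Bounds}
With $\delta^t=0$ and $\eta=D/G$, Theorem~\ref{thm:main} gives
$\Reg(T)\le\frac32DG\sqrt{TK}$ for every projection schedule. \citet{companion}
state this constant for the two extreme schedules, which project never or
always. For the randomized schedule of \citet{cool} we obtain the following.

\begin{corollary}\label{cor:random}
Let $T\ge1$, $c_\alpha\in[0,\sqrt T]$, $c_\beta\ge0$ and $\beta\in[0,1]$. Choose
\[
\eta=\frac{D}{2G},\qquad
\xi^t\sim\mathrm{Bernoulli}\Big(\frac{c_\alpha}{\sqrt T}\Big),\qquad
\delta^t=c_\beta(1-\beta)^2D^2\sqrt{K/t}.
\]
Then
\[
\mathbf{E}[\Reg(T)]\le
2DG\sqrt{TK}\,\Big(\frac34+c_\alpha\sqrt{c_\beta}\,(1-\beta)\Big).
\]
\end{corollary}

This implies Corollary~1 of \citet{cool} for every $T$, since the last factor
there is the larger quantity
\[
1+\frac{c_\alpha}{2\sqrt K}\Big(1-\frac{c_\alpha}{\sqrt T}\Big)
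+c_\alpha\big(c_\beta+\sqrt{2c_\beta}\big)(1-\beta).
\]

\subsection{Short Horizons}\label{sec:short}
Take $T=1$, $K=4$, $D=G=\eta=1$ and $\xi^1=0$. Then (R1)--(R4) sum to $-5/2$,
while the zero loss has regret $0$. The failure persists after every problem has
occurred.

\begin{proposition}\label{prop:false}
For all $K\ge150$ and $1\le T\le1.9K$, there is an instance with linear losses
on which the regret of CoOL exceeds the sum of \textup{(R1)--(R4)}.
\end{proposition}

The slip is in Step~4 of the original proof. It bounds $\sum_{j=1}^{n}j^{-1/2}$
by $2(\sqrt n-1)$ for all $K$ problems. The valid bound is $2\sqrt n-1$ for
$n\ge1$, and $0$ for $n=0$. Repairing that step turns $-2\eta G^2K$ into
$-\eta G^2m$, where $m\le\min\{T,K\}$ is the number of problems that occur.
Corollary~\ref{cor:original} is therefore stronger, at every horizon, than the
repaired theorem.

\section{Related Work}
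\textbf{Analyses of CoOL.} The bound (R1)--(R4) also appears in
\citet{companion}. We know of no proof other than that of its authors. Their
proof controls the distance from $w^t$ to the next exact projection by an
estimate that requires $w^t$ to be feasible for that projection, and the rounds
in which this may fail produce (R2). We never estimate that distance.

\textbf{Distance potentials.} Telescoping the squared distance to the competitor
is the method of \citet{zinkevich}; see \citet{bansal} for an exposition.
Growing coordinate-wise weights come from \citet{duchi} and \citet{mcmahan}.
Steps~2 and~3 of our proof are this standard calculation. It is also known that
the calculation needs only a distance inequality from the projection step. This
is exploited by \citet{garber} and, with additive errors, by \citet{aggarwal}.

\textbf{Inexact updates.} Inexact proximal steps are studied offline by
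\citet{schmidt} and online by \citet{choi}. The closest recent result is due to
\citet{schlisselberg}, who show that the excess regret of mirror descent with a
smooth regularizer scales with the square root of the error. They derive an
approximate first-order condition and carry it through the mirror descent
analysis. Their theorem concerns a fixed domain and a fixed strongly convex
regularizer, whereas here the domain alternates and the weights vary and may
vanish.

We do not claim the inequality in Lemma~\ref{lem:segment} as new. It also
follows from two standard facts: projections are non-expansive, and an
$\varepsilon$-minimizer lies within $\sqrt\varepsilon$ of the exact projection.
The second fact is used by \citet{cool}. Our proof needs neither. It tests one
point on a segment, a device familiar from Frank--Wolfe analysis \citep{jaggi},
and chooses that point so that a perfect square appears.

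\section{Conclusions and Future Work}
The regret bound for CoOL follows from the near-minimality
property~\eqref{eq:update} and a single telescoping sum, and skipping
projections adds nothing to it. For large $K$, the horizon from which the
printed constant (R4) is valid lies between $1.9K$ and $2.25K$. We have not
determined it exactly.

\appendix

\section{Outline of the Supplement}
Sections~\ref{app:lemma} and~\ref{app:main} contain the whole proof of
Theorem~\ref{thm:main} and use none of the cited results.
Section~\ref{app:cor} derives the corollaries, and Section~\ref{app:false} gives
the counterexample.

\section{Lemma}\label{app:lemma}
\begin{lemma}\label{lem:segment}
In every round,
$\norm{w^{t+1}-w^*}_t\le\norm{\wt^{t+1}-w^*}_t+\xi^t\sqrt{\delta^t}$.
\end{lemma}

\begin{proof}
Translate so that $w^*=0$. Write $w=w^{t+1}$, $y=\wt^{t+1}$, $r=\norm{w}_t$ and
$s=\norm{y}_t$. We may assume $r>s$. The point $v=(s/r)\,w$ lies on the segment
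from $w^*$ to $w$, hence in $C^t$, and $\norm{v}_t=s$. By~\eqref{eq:update} and
the Cauchy--Schwarz inequality for the positive semidefinite form
$\langle\cdot,\cdot\rangle_t$ of $\norm{\cdot}_t$,
\[
\xi^t\delta^t\ge\norm{w-y}_t^2-\norm{v-y}_t^2
=r^2-s^2-2\Big(1-\frac sr\Big)\langle w,y\rangle_t
\ge r^2-s^2-2(r-s)s=(r-s)^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textbf{Preparation.} Let
\[
r_t=\norm{w^{t+1}-w^*}_t,\qquad
s_t=\norm{\wt^{t+1}-w^*}_t,\qquad
W_t=\sum_{z=1}^K\sqrt{\tau^t_z}.
\]
Then $r_0=W_0=0$. Cauchy--Schwarz gives $W_t\le\sqrt{tK}$. Since $w^{t+1}$ and
$w^*$ lie in $S$, we have $r_t\le D\sqrt{W_t}\le D(tK)^{1/4}$.

\medskip\noindent
\textbf{Step 1: Projection.} By $(r_t-s_t)^2\ge0$ and Lemma~\ref{lem:segment},
\begin{equation}\label{eq:proj}
r_t^2-s_t^2\le2r_t(r_t-s_t)\le2D\,\xi^t\sqrt{\delta^t}\,(tK)^{1/4}.
\end{equation}

\medskip\noindent
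\textbf{Step 2: Gradient step.} The sums defining $s_t^2$ and $r_{t-1}^2$ differ
only in block $z^t$. With $x=w^t_{z^t}-w^*_{z^t}$,
\begin{align}
s_t^2-r_{t-1}^2
&=\sqrt{n_t}\,\norm{x-\eta g^t/\sqrt{n_t}}^2-\sqrt{n_t-1}\,\norm{x}^2\notag\\
&=(W_t-W_{t-1})\norm{x}^2-2\eta\,g^t\cdot x+\eta^2\norm{g^t}^2/\sqrt{n_t}\notag\\
&\le(W_t-W_{t-1})D^2-2\eta\big(l^t(w^t_{z^t})-l^t(w^*_{z^t})\big)
+\eta^2G^2/\sqrt{n_t},\label{eq:grad}
\end{align}
where the last line uses the subgradient inequality.

\medskip\noindent
\textbf{Step 3: Combination.} Add \eqref{eq:proj} and \eqref{eq:grad} and sum
over $t$. The left side telescopes to $r_T^2\ge0$, so
\[
2\eta\,\Reg(T)\le D^2\sqrt{TK}+\eta^2G^2\sum_{t=1}^T\frac1{\sqrt{n_t}}
+2D\sum_{t=1}^T\xi^t\sqrt{\delta^t}\,(tK)^{1/4}.
\]
Suppose that $m$ distinct problems occur. We have
$1/\sqrt{n_t}\le2(\sqrt{n_t}-\sqrt{n_t-1})=2(W_t-W_{t-1})$, with slack $1$ in
each of the $m$ rounds where $n_t=1$. Hence
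\[
\sum_{t=1}^T\frac1{\sqrt{n_t}}\le2W_T-m\le2\sqrt{Tm}-m\le2\sqrt{TK}-\min\{T,K\}.
\]
The second inequality is Cauchy--Schwarz. The third holds because
$2\sqrt{Tm}-m$ increases in $m$ on $[0,T]$ and $m\le\min\{T,K\}$. Substituting
and dividing by $2\eta$ proves the theorem.\qed

\section{Proofs of Corollaries~\ref{cor:original} and~\ref{cor:random}}
\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:original}]
The last term in Theorem~\ref{thm:main} is at most (R3), so
\[
\Reg(T)\le\text{(R1)}+\text{(R3)}
-\eta G^2\Big(\sqrt{TK}+\tfrac12\min\{T,K\}\Big).
\]
The bracket is always at least $\frac32\min\{T,K\}$, and it is at least $2K$
when $T\ge9K/4$. The remaining terms, (R2) and $D^2/(2\eta)$, are non-negative.
\end{proof}

The supplement of \citet{cool} applies the tolerance $\delta^t$ to half the
squared distance, unlike their algorithm. Under that reading, $\sqrt{\delta^t}$
becomes $\sqrt{2\delta^t}$ in Theorem~\ref{thm:main}, and $\sqrt{c_\beta}$
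becomes $\sqrt{2c_\beta}$ in Corollary~\ref{cor:random}. Both comparisons with
the original results remain valid.

\begin{proof}[Proof of Corollary~\ref{cor:random}]
For these parameters, $D^2/(2\eta)+\eta G^2=\frac32DG$ and
\[
\frac D\eta\sqrt{\delta^t}\,(tK)^{1/4}=2DG\sqrt K\sqrt{c_\beta}\,(1-\beta).
\]
Drop the negative term in Theorem~\ref{thm:main} and take expectations, using
$\mathbf{E}\big[\sum_t\xi^t\big]=c_\alpha\sqrt T$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}
Let every $S_z\subset\mathbb{R}^2$ be the equilateral triangle with unit sides
and vertices $a,b,c$. Take $S^*=S$, $D=G=\eta=1$ and $\xi^t=0$ for all $t$, and
set $w^1_z=a$ and $w^*_z=c$ for all $z$. With $\rho=\sqrt{T/K}$, the terms
(R1)--(R4) sum to
\[
B=K\big(\tfrac52\rho-2\big)+\tfrac12 .
\]
A problem that occurs once receives the loss $w\mapsto(a-c)\cdot w$ and
contributes regret $1$. A problem that occurs twice first receives
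$w\mapsto(a-b)\cdot w$, which contributes $(a-b)\cdot(a-c)=\frac12$ and moves
its iterate to $b$. It then receives $w\mapsto(b-c)\cdot w$, which
contributes~$1$.

If $T\le K$, present $T$ problems once each. The regret is $T$, and since
$\rho\le1$,
\[
\Reg(T)-B=K\big(\rho^2-\tfrac52\rho+2\big)-\tfrac12\ge\tfrac12(K-1)>0.
\]
If $K<T\le1.9K$, present $T-K$ problems twice and the other $2K-T$ once. The
regret is $(T+K)/2$, so
\[
\Reg(T)-B=\tfrac12\big(K(\rho^2-5\rho+5)-1\big).
\]
The quadratic decreases on $[1,\sqrt{1.9}]$, so it is at least
$6.9-5\sqrt{1.9}>0.007$ there. The difference is therefore positive for
$K\ge150$.\qed

\end{document}
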